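\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,d}
\DeclareMathOperator{\Var}{Var}

\title[A Short Proof of Sharp Gaussian Asymptotics]
{A Short Proof of the Sharp Gaussian Asymptotics for One-Dimensional
Marginals of Euclidean Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen and Huang determined the first-order term, in $L^1(\R)$, of the
Gaussian approximation to a one-dimensional marginal of the Euclidean ball
in $\R^n$. They standardize the marginal either by its logarithmic curvature
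at the mode or by its variance. We obtain both expansions from a single
integral identity for the ratio of the section profile to the Gaussian
profile. The identity comes from the product rule and holds on the whole
line. Substituting it into itself gives the correction term and the
remainder together, so the proof needs no expansion of the logarithm, no
tail estimate, and no passage from one standardization to the other. For
both standardizations the $L^1$ remainder is $O(n^{-2})$ as $n\to\infty$.
The corrections for symmetric intervals and the sharp total variation
constants follow by integration.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A marginal density of the uniform measure on a convex body records the
volumes of its parallel sections. For a Euclidean ball these volumes are
explicit. Let $n\ge2$, put $N=n-1$, and let $X=(X_1,\dots,X_n)$ be uniform on
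the unit ball of $\R^n$. Then $X_1$ has density proportional to
$(1-x^2)_+^{N/2}$, where $t_+=\max\{t,0\}$. For $s\ge0$, let $p_{n,s}$ be the
density of $\sqrt{N+s}\,X_1$, so that
\begin{equation}
p_{n,s}(y)\ \propto\ \left(1-\frac{y^2}{N+s}\right)_+^{N/2}.
\label{eq:density}
\end{equation}
We compare $p_{n,s}$ with the standard Gaussian density
$\varphi(y)=(2\pi)^{-1/2}e^{-y^2/2}$. The choice $s=0$ matches the
logarithmic curvatures at the origin, and $s=3$ matches the variances.

The order of the approximation has long been known. Total variation bounds
of order $1/n$ are due to Diaconis and Freedman \cite{DF} for spheres and to
Brehm and Voigt \cite[Theorem~3.1]{BV} for balls. Khokhlov \cite{Kh} proved a
lower bound in the spherical case. The family \eqref{eq:density} appears, in
the language of symmetric beta distributions, in the work of Henzi and
D\"umbgen \cite[Section~5]{HD}, who study the maximum of $p_{n,s}/\varphi$.

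The main result of Chen and Huang \cite[Section~5]{CH} identifies the leading
error. It states that, in $L^1(\R)$ as $n\to\infty$,
\begin{align}
N(p_{n,0}-\varphi)&\longrightarrow\frac{3-y^4}{4}\,\varphi(y),
\label{eq:intro-curvature}\\
N(p_{n,3}-\varphi)&\longrightarrow-\frac{y^4-6y^2+3}{4}\,\varphi(y).
\label{eq:intro-variance}
\end{align}
These limits determine the sharp total variation constants. The proof in
\cite{CH} cuts the line at $|y|=\sqrt{N/2}$. On the inner part it expands a
logarithm and then an exponential, with a remainder bound for each. On the
outer part it estimates Gaussian tail integrals. Normalization then gives
\eqref{eq:intro-curvature}. A second argument, using continuity of dilations
in $L^1$ and differentiation of the dilated Gaussian density, leads to
\eqref{eq:intro-variance}.

The variance-one case has an earlier source as well. The density $p_{n,3}$ is
that of a coordinate on the sphere of radius $\sqrt{n+2}$ in $\R^{n+2}$, for
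which Bobkov, Chistyakov, and G\"otze \cite[Sections~2--3]{BCG} gave an
Edgeworth-type expansion with remainder of order $n^{-2}$. To our knowledge,
the existing treatments of this expansion also handle a central interval and
the tails separately. The same division is used in the recent proof of an
$O(1/n)$ bound in \cite[Lemma~5.1]{Hu}.

We give a proof that treats all $y$, and both standardizations, at once.
Theorem~\ref{thm:main} states that, for fixed $s\ge0$ and all large $n$,
\begin{equation}
\frac{p_{n,s}(y)}{\varphi(y)}
=1+\frac{q_s(y)}{N}+O\!\left(\frac{1+y^8}{N^2}\right),
\qquad
q_s(y):=\frac{3-y^4}{4}+\frac{s(y^2-1)}{2},
\label{eq:intro-main}
\end{equation}
uniformly in $y\in\R$. Integrating the error against $\varphi$ gives
\eqref{eq:intro-curvature} for $s=0$ and \eqref{eq:intro-variance} for $s=3$.
The proof uses two facts about the unnormalized ratios
$u_s(y)=e^{y^2/2}(1-y^2/L)_+^{(L-s)/2}$, where $L>s+2$:
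\[
0\le u_s\le e^{s/2},
\qquad
u_s'(y)=\frac{sy-y^3}{L}\,u_{s+2}(y).
\]
Thus differentiation stays within a family of functions bounded independently
of $L$, and gains a factor $1/L$ each time. Two steps, followed by
normalization, give \eqref{eq:intro-main}.

The ingredients have precedents. For $s=0$, the derivative formula is
equivalent to the classical identity
\[
1-e^x\left(1-\frac xm\right)^m
=\frac1m\int_0^x ve^v\left(1-\frac vm\right)^{m-1}\dd v
\qquad(m\ge1,\ 0\le x\le m).
\]
This is one of the standard routes to the inequality
$0\le e^{-x}-(1-x/m)^m\le x^2e^{-x}/m$, familiar from the theory of the gamma
function \cite[\S12.2]{WW}. The logarithm of the density ratio is
differentiated in \cite{HD} to find its maximum, and in \cite{CH} to study the
crossing of the two densities. Pinelis \cite{Pi} uses the monotonicity of the
corresponding ratio for Student's distribution. As in \cite{CH}, we find the
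normalizing constant by integrating the unnormalized expansion. What we add is
the observation that the derivative formula is a recursion in $s$ which by
itself yields the expansion. No result from the literature is used in the
proofs. The qualitative results of \cite{CH} on general profiles are not
needed for \eqref{eq:intro-curvature}--\eqref{eq:intro-variance}, and we do not
revisit them.

Section~\ref{sec:profiles} identifies the two scales and proves the recursion.
Section~\ref{sec:asymptotics} proves the expansion and deduces its consequences
for symmetric intervals, total variation, and the crossing point.

\section{Ball profiles and Gaussian ratios}
\label{sec:profiles}

\subsection{The marginal and its two scales}

For $|x|<1$, the section of the unit ball at height $x$ is an $N$-dimensional
ball of radius $\sqrt{1-x^2}$. Its volume is proportional to $(1-x^2)^{N/2}$,
which gives \eqref{eq:density}. Since $|X|$ has density $nr^{n-1}$ on $[0,1]$,
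symmetry gives
\[
\Var(X_1)=\frac1n\E|X|^2=\int_0^1r^{n+1}\dd r=\frac1{N+3}.
\]
The second derivative of $\frac N2\log(1-x^2)$ at $0$ is $-N$. Hence
$\sqrt N\,X_1$ is the curvature standardization and $\sqrt{N+3}\,X_1$ is the
exact-variance standardization. Neither standardized law depends on the center
or radius of the ball, or on the direction of projection. In the notation of
\cite{CH}, $p_{n,0}=p_n$ and $p_{n,3}=\widehat p_n$.

\subsection{A recursion for the unnormalized ratios}

Fix $L>0$. For $0\le s<L$, define the continuous function
\begin{equation}
u_s(y):=e^{y^2/2}\left(1-\frac{y^2}{L}\right)_+^{(L-s)/2},
\qquad y\in\R.
\label{eq:u}
\end{equation}

\begin{lemma}
\label{lem:recursion}
For $0\le s<L$, we have $0\le u_s\le e^{s/2}$ on $\R$. If also $s+2<L$, then
\begin{equation}
u_s(y)=1+\frac1L\int_0^y(st-t^3)\,u_{s+2}(t)\dd t
\qquad(y\in\R).
\label{eq:recursion}
\end{equation}
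\end{lemma}

\begin{proof}
Let $y^2<L$. The inequality $1-x\le e^{-x}$ gives
$u_s(y)\le e^{sy^2/(2L)}\le e^{s/2}$. By the product rule and the identity
$y(1-y^2/L)-(L-s)y/L=(sy-y^3)/L$,
\begin{equation}
u_s'(y)=\frac{sy-y^3}{L}\,
e^{y^2/2}\left(1-\frac{y^2}{L}\right)^{(L-s-2)/2}.
\label{eq:derivative}
\end{equation}
If $s+2<L$, the right side is $L^{-1}(sy-y^3)u_{s+2}(y)$. Since $u_s(0)=1$,
integration gives \eqref{eq:recursion} for $y^2<L$. Both assertions extend to
$y^2\ge L$, because the functions \eqref{eq:u} are continuous and vanish there.
\end{proof}

\section{First-order Gaussian asymptotics}
\label{sec:asymptotics}

Throughout this section $s\ge0$ is fixed and $q_s$ is the polynomial in
\eqref{eq:intro-main}. Constants implied by $O(\cdot)$ depend only on $s$.

\subsection{The density expansion at both scales}

\begin{theorem}
\label{thm:main}
For every $s\ge0$ there are constants $C_s$ and $n_s$ such that, for all
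$n\ge n_s$ and all $y\in\R$,
\begin{equation}
\left|\frac{p_{n,s}(y)}{\varphi(y)}-1-\frac{q_s(y)}{N}\right|
\le C_s\,\frac{1+y^8}{N^2}.
\label{eq:pointwise}
\end{equation}
Consequently,
\begin{equation}
\bigl\|N(p_{n,s}-\varphi)-q_s\varphi\bigr\|_{L^1(\R)}=O(N^{-1}).
\label{eq:L1}
\end{equation}
In particular, \eqref{eq:intro-curvature} and \eqref{eq:intro-variance} hold.
\end{theorem}

\begin{proof}
Let $N\ge5$ and take $L=N+s$, so that $s+4<L$. Keeping this $L$, apply
\eqref{eq:recursion} to $u_s$ and then to the factor $u_{s+2}$ in the
integrand:
\[
u_s(y)=1+\frac1L\left(\frac{sy^2}{2}-\frac{y^4}{4}\right)
+\frac1{L^2}\int_0^y(st-t^3)\int_0^t\bigl((s+2)v-v^3\bigr)u_{s+4}(v)\dd v\dd t.
\]
Since $0\le u_{s+4}\le e^{(s+4)/2}$, the double integral is $O(1+y^8)$. As
$1/L=1/N+O(N^{-2})$, we obtain, uniformly on $\R$,
\begin{equation}
u_s(y)=1+\frac1N\left(\frac{sy^2}{2}-\frac{y^4}{4}\right)
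+O\!\left(\frac{1+y^8}{N^2}\right).
\label{eq:u-expansion}
\end{equation}
Integrate against $\varphi$, whose second and fourth moments are $1$ and $3$:
\begin{equation}
c_{n,s}:=\int_\R u_s\varphi
=1+\frac1N\left(\frac s2-\frac34\right)+O(N^{-2}).
\label{eq:c-expansion}
\end{equation}
By \eqref{eq:density}, $p_{n,s}$ is proportional to $u_s\varphi$, so
$p_{n,s}/\varphi=u_s/c_{n,s}$. Dividing \eqref{eq:u-expansion} by
\eqref{eq:c-expansion} gives \eqref{eq:pointwise} for large $n$, because the
difference of the two coefficients of $1/N$ is $q_s(y)$. Multiplying
\eqref{eq:pointwise} by $N\varphi(y)$ and integrating gives \eqref{eq:L1}.
\end{proof}

\begin{remark}
Restricting \eqref{eq:pointwise} to a bounded interval gives the locally
uniform expansion of \cite{CH}. In terms of the Hermite polynomials
$H_2=y^2-1$ and $H_4=y^4-6y^2+3$, we have
$q_s=-\frac14H_4+\frac{s-3}{2}H_2$. The $H_2$ term therefore vanishes precisely
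at the exact-variance scale.
\end{remark}

\subsection{Symmetric intervals, total variation, and the crossing point}

The remaining deductions follow those of \cite{CH}, with the two scales handled
together. Write $d_{\rm TV}(p,\varphi)=\frac12\int_\R|p-\varphi|$, and set
\[
G_s(x):=\frac{x^3+(3-2s)x}{2}\,\varphi(x),
\qquad
d_s:=\sqrt{s^2-2s+3},
\qquad
\beta_s^\pm:=\sqrt{(s\pm d_s)_+}.
\]

\begin{corollary}
\label{cor:TV}
Fix $s\ge0$. As $n\to\infty$, uniformly in $x\ge0$,
\begin{equation}
N\int_{-x}^x(p_{n,s}-\varphi)=G_s(x)+O(N^{-1}).
\label{eq:intervals}
\end{equation}
Moreover,
\begin{equation}
N\,d_{\rm TV}(p_{n,s},\varphi)=G_s(\beta_s^+)-G_s(\beta_s^-)+O(N^{-1}).
\label{eq:TV}
\end{equation}
In particular, with $a=3^{1/4}$ and $b_\pm=\sqrt{3\pm\sqrt6}$,
\begin{align*}
N\,d_{\rm TV}(p_{n,0},\varphi)
&\longrightarrow\frac{a^3+3a}{2}\,\varphi(a)\approx0.5225,\\
N\,d_{\rm TV}(p_{n,3},\varphi)
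&\longrightarrow\frac{\sqrt6}{2}
\bigl[b_-\varphi(b_-)+b_+\varphi(b_+)\bigr]\approx0.3501.
\end{align*}
\end{corollary}

\begin{proof}
Differentiation gives $G_s'=2q_s\varphi$. Since $G_s$ is odd,
$\int_{-x}^xq_s\varphi=G_s(x)$, and \eqref{eq:intervals} follows from
\eqref{eq:L1}. Letting $x\to\infty$ also shows that $\int_\R q_s\varphi=0$.
Because $4q_s(y)=d_s^2-(y^2-s)^2$, the even function $q_s$ is positive at $y>0$
exactly when $\beta_s^-<y<\beta_s^+$. Therefore
\[
\frac12\int_\R|q_s|\varphi
=\int_{\{q_s>0\}}q_s\varphi
=G_s(\beta_s^+)-G_s(\beta_s^-),
\]
and \eqref{eq:L1} gives \eqref{eq:TV}. Finally,
$(\beta_0^-,\beta_0^+)=(0,a)$, while $\beta_3^\pm=b_\pm$ and
$G_3(b_\pm)=\pm\frac{\sqrt6}{2}b_\pm\varphi(b_\pm)$.
\end{proof}

\begin{corollary}
\label{cor:crossing}
For every $n\ge2$, there is exactly one $r_n>0$ with
$p_{n,0}(r_n)=\varphi(r_n)$. It satisfies
\[
d_{\rm TV}(p_{n,0},\varphi)=\int_{-r_n}^{r_n}(p_{n,0}-\varphi),
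\]
and $r_n\to3^{1/4}$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Take $s=0$ and $L=N$. By \eqref{eq:derivative}, the even function $u_0$
decreases strictly from $1$ to $0$ on $[0,\sqrt N]$, and it vanishes beyond
$\sqrt N$. Hence $c_{n,0}=\int_\R u_0\varphi$ lies in $(0,1)$. The ratio
$p_{n,0}/\varphi=u_0/c_{n,0}$ thus equals $1$ at a single positive point $r_n$
and exceeds $1$ exactly on $(-r_n,r_n)$. This proves the first two assertions.
If $0<x<3^{1/4}<x'$, then $q_0(x)>0>q_0(x')$, so \eqref{eq:pointwise} gives
$x<r_n<x'$ for all large $n$.
\end{proof}

\end{document}
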